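# Classification at a Single Cost and Estimation of the Conditional Probability: A Sharp log\* Gap in Convex Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— In binary classification, estimating the conditional probability $p(x)=\mathsf P(Y=1\mid X=x)$ is known to be equivalent to classifying well at all misclassification costs. We ask what remains of this equivalence when only one cost is considered. In general nothing remains: the costs at which a class $P$ admits uniformly consistent classifiers can form any closed set. Suppose, however, that $P$ is convex and invariant under the exchange of the two labels. We prove that the minimax $L^1$ risk of estimating $p$ from $n$ observations is then at most $C\log^* n$ times the minimax excess risk of classification with equal costs. Here $\log^*$ is the iterated logarithm and $C$ is an absolute constant. We also prove that the factor $\log^* n$ cannot be improved, and that it can be dropped whenever the minimax $L^1$ and $L^2$ risks have the same order.**

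***Index Terms*— Classification, convex models, cost-sensitive learning, metric entropy, minimax risk, uniform consistency.**

## I. Introduction

Let $X$ be a random observation in a separable metric space $E$, and let $Y\in\{0,1\}$ be its class. The law of $(X,Y)$ is described by the distribution $\mu$ of $X$ and the function $p(x)=\mathsf P(Y=1\mid X=x)$. If a false positive costs $u\in(0;1)$ and a false negative costs $1-u$, a classifier $h\colon E\to\{0,1\}$ has the risk

$$R_u(h)=u\,\mathsf P(h(X)=1,Y=0)+(1-u)\,\mathsf P(h(X)=0,Y=1).$$

The least risk $R_u^*$ is attained by $\mathbf 1_{\{p>u\}}$, and the *excess risk* of $h$ equals

$$R_u(h)-R_u^*=\int\big((p-u)_+\mathbf 1_{\{h=0\}}+(p-u)_-\mathbf 1_{\{h=1\}}\big)\,\mathrm d\mu. \tag{1}$$

Suppose that $\mu$ is fixed, that $p$ belongs to a given class $P$ of Borel functions $E\to[0;1]$, and that $n$ independent copies of $(X,Y)$ are observed. From them we can build either an estimate $\hat p_n$ or an empirical classifier $\hat h_n$. We allow the latter to be randomized.

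*Definition 1:* The *minimax risks* of the pair $(\mu,P)$ are

$$\begin{aligned}
\Delta_n&=\inf_{\hat p_n}\sup_{p\in P}\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|,\\
\Delta_n^{(2)}&=\inf_{\hat p_n}\sup_{p\in P}\big(\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|^2\big)^{1/2},\\
\Gamma_n(u)&=\inf_{\hat h_n}\sup_{p\in P}\big(\mathsf E_{\mu,p}R_u(\hat h_n)-R_u^*\big).
\end{aligned}$$

Applying (1) to the plug-in classifier $\mathbf 1_{\{\hat p_n>u\}}$ gives the first of the inequalities

$$\Gamma_n(u)\le\Delta_n\le\Delta_n^{(2)}\le1. \tag{2}$$

Kazakeviciute, Kazakevicius and Olivo proved that an estimate is consistent if and only if its plug-in classifiers are consistent for *every* $u$ [1, Th. 2]. On this ground they replaced classification by estimation, and showed that $\Delta_n\to0$ if and only if $P$ is totally bounded in $L^1(E,\mu)$ [1, Th. 4]. The reduction of estimation to classification in [2] also uses the whole range of costs. A user of a classifier, however, usually has one cost in mind. We therefore ask when classification at one cost is already as hard as estimation of $p$, and how large the ratio $\Delta_n/\Gamma_n(u)$ can then be.

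Earlier comparisons of the two problems point in both directions. For a fixed distribution, the excess risk of a consistent plug-in rule is of smaller order than its $L^2$ error [3, Sec. 6.7]. Under margin conditions, classification has faster minimax rates than estimation [4], [5]. On the other hand, Marron [6] and Yang [7] found that the rates agree for classical smoothness classes.

The work closest to ours is [7]. It determines the rate of estimation from the metric entropy of $P$. It then obtains the same rate for classification under an additional sufficient condition, which it verifies for Besov, Lipschitz and bounded variation classes, among others. Lower bounds of this kind rest on finding in $P$ a hypercube of local perturbations of the threshold, as in Assouad's method [8].

We know of no earlier comparison that holds for all convex classes closed under $p\mapsto1-p$. To state ours, put $\tau_1=2$, $\tau_{j+1}=2^{\tau_j}$ and $\log^*z=\min\{j\ge1\mid\tau_j\ge z\}$. We prove that

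$$\sup_{(\mu,P)}\frac{\Delta_n}{\Gamma_n(1/2)}\asymp\log^*n, \tag{3}$$

where the supremum is over all spaces $E$, all distributions $\mu$ and all such classes $P$ with $\Delta_n>0$. Thus in these models the two problems always have the same exponent of convergence, but they need not have the same rate.

Section II describes the sets of costs at which uniformly consistent classification is possible, and introduces the condition on $P$ that we need. Section III states the two halves of (3) and their consequences. Section IV discusses the limits of the results. The proofs of the theorems are in the appendices.

## II. Sets of Costs That Admit Uniformly Consistent Classifiers

Let $U(\mu,P)$ be the set of all $u\in(0;1)$ with $\Gamma_n(u)\to0$. The following elementary result shows that the costs are in general tied together only by continuity, even when $P$ is convex.

*Theorem 1: 1. The set $U(\mu,P)$ is closed in $(0;1)$.*

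*2. If $\mu$ is the uniform distribution on $[0;1]$, then every closed subset of $(0;1)$ equals $U(\mu,P)$ for some convex $P$.*

Appendix A contains the proof.

Symmetry between the labels does not help by itself either. Let $\mu$ be uniform on $[0;1]$, and let $P$ consist of all functions with $p\ge1/2$ everywhere and all functions with $p\le1/2$ everywhere. A majority vote over the whole sample gives $\Gamma_n(1/2)\le n^{-1/2}$. Yet $\Delta_n\not\to0$, because $P$ is not totally bounded.

In these examples the members of $P$ vary in ways that never cross the threshold. The next condition excludes this.

*Definition 2:* Let $0<\kappa\le\min(u,1-u)$. A convex class $P$ is *$\kappa$-balanced at $u$* if

$$u+\kappa(p-p')\in P\quad\text{for all }p,p'\in P.$$

It is *balanced at $u$* if this holds for some such $\kappa$.

We call $P$ *symmetric* if $p\in P$ implies $1-p\in P$. A symmetric convex class is $\frac12$-balanced at $\frac12$, since $\frac12+\frac12(p-p')$ is the average of $p$ and $1-p'$.

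For another example, take a seminorm that vanishes on constants, such as the Lipschitz constant or the total variation. The functions $E\to[0;1]$ whose seminorm is at most a given number form a class that is $\min(u,1-u)$-balanced at every $u$.

## III. Classification at a Single Cost

Our main result reverses the first inequality in (2). It is nonasymptotic and assumes nothing about $E$, $\mu$ or the size of $P$.

*Theorem 2: There is an absolute constant $C$ with the following property. If $P$ is convex and $\kappa$-balanced at $u$, $n\ge1$ and $\Delta_n>0$, then*

$$\Delta_n\le\frac C\kappa\,\Gamma_n(u)\,\log^*\min\Big(n,\frac{\Delta_n^{(2)}}{\Delta_n}\Big). \tag{4}$$

We prove this in Appendix B. The idea is to take a prior that makes estimation hard, condition it on a sample, and draw $2k$ functions from the posterior. Their *contrast*, the average of the first $k$ minus the average of the last $k$, defines a classification problem.

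Consider a deviation of $p(x)$ that has posterior probability $w$. It does not cancel in the contrast if $k\ll1/w$. The new data do not reveal its sign if $k\gg\log(1/w)$. One value of $k$ therefore handles an exponentially long range of $w$, and about $\log^*n$ values handle all that matter.

Two ingredients have precedents. Differences of members of a convex class are a standard tool in the estimation of linear functionals [9]. Choosing a random sample size at which the posterior is stable is the idea behind the pinning lemma [10], [11].

The first consequence is a one-cost version of the criterion in [1].

*Corollary 1: If $P$ is convex and balanced at $u$, the following statements are equivalent:*

*1) $\Gamma_n(u)\to0$.*

*2) $\Gamma_n(v)\to0$ for every $v\in(0;1)$.*

*3) $P$ is totally bounded in $L^1(E,\mu)$.*

Indeed, (2) and (4) give $\Delta_n/\log^*(1/\Delta_n)\le C\Gamma_n(u)/\kappa$. Hence statement 1 implies $\Delta_n\to0$, and the rest follows from (2) and [1, Th. 4].

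The second consequence is that metric entropy alone can determine the exact rate of classification. Let $H_i(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $P$ in $L^i(E,\mu)$.

*Corollary 2: Let $P$ be convex and balanced at $u$. If $\Delta_n^{(2)}=O(\Delta_n)$, then $\Gamma_n(u)\asymp\Delta_n$. In particular, if $H_1(\varepsilon)\asymp H_2(\varepsilon)\asymp\varepsilon^{-r}$ as $\varepsilon\to0$ for some $r>0$, then*

$$\Gamma_n(u)\asymp n^{-1/(2+r)}.$$

For example, let $(\varphi_j)$ be any uniformly bounded orthonormal sequence in $L^2(E,\mu)$, let $\beta>1/2$, and put

$$P=\Big\{\tfrac12+\sum_j\theta_j\varphi_j\ \Big|\ \sum_jj^{2\beta}\theta_j^2\le R^2\Big\}, \tag{5}$$

where $R>0$ is small enough for all values to lie in $[0;1]$. Then $\Gamma_n(1/2)\asymp n^{-\beta/(2\beta+1)}$, whether or not the span of the $\varphi_j$ contains localized functions. Appendix C verifies Corollary 2 and this example.

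The iterated logarithm in (4) may look like an artefact of the proof. The next theorem shows that it is necessary.

*Theorem 3: Let $\mu$ be the uniform distribution on $[0;1]$. There is an absolute constant $c>0$ such that the following hold.*

*1. For every sufficiently large $n$ there is a finite-dimensional symmetric convex class $P$ with $\Delta_n>0$ and*

$$\Delta_n\ge c\,\Gamma_n(1/2)\log^*n. \tag{6}$$

*2. There is a single totally bounded symmetric convex class $P$ for which $\Delta_n>0$ and (6) holds for infinitely many $n$.*

The construction is in Appendix D. Its parameter is a signed measure on a long binary cube, and $p$ encodes the marginals of this measure on nested blocks of $J\asymp\log^*n$ different lengths. The sample reveals very few marginals, so estimation fails at all $J$ levels.

A typical block nevertheless contains a revealed block of the preceding level, and the classifier copies the signs of that smaller marginal. What it loses is the increase in total variation norm from one level to the next. These increases add up to at most 1, so the classifier loses the equivalent of a bounded number of levels.

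## IV. Conclusions and Discussion

Theorem 1 shows that the equivalence between classification and estimation needs a dense set of costs in general. Theorem 2 shows that one cost suffices in balanced convex models. In such a model, any lower bound for $L^1$ estimation, however obtained, yields a lower bound for classification. By Theorem 3, the worst possible loss in this transfer is of order $\log^*n$.

We made no attempt to optimize the constant in (4), and the value given by the proof is very large. Randomization plays no essential role. Theorem 2 only becomes weaker if it is forbidden, and the classifiers in Theorem 3 can extract their randomness from the sample.

Three questions remain open. First, our proof passes through a least favorable prior and gives no explicit way to turn a classifier into an estimate. Second, we do not know whether one nontrivial class can satisfy (6) for all large $n$. Third, $\mu$ is fixed throughout, as in [1, Th. 4]. Our lower bounds for classification remain valid when $\mu$ is unknown, but we have not compared the two minimax risks in that setting.

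## Appendix A
## Proof of Theorem 1

*Proof:* 1. The integrand in (1) is 1-Lipschitz in $u$. Hence $|\Gamma_n(u)-\Gamma_n(v)|\le|u-v|$ for all $n$, and $U(\mu,P)$ is closed.

2. If the given set $U$ is $(0;1)$, let $P$ be a singleton. Otherwise write $(0;1)\setminus U$ as a finite or countable union of disjoint intervals $(a_k;b_k)$. Split $[0;1]$ into corresponding intervals $I_k$ of positive length, and put

$$P=\{p\mid a_k\le p\le b_k\text{ on }I_k\text{ for all }k\}.$$

Let $u\in U$. The classifier that equals 1 on $I_k$ exactly when $u\le a_k$ is optimal for every $p\in P$, so $\Gamma_n(u)=0$.

Let $u\in(a_k;b_k)$, and choose $\varepsilon>0$ with $u\pm\varepsilon\in[a_k;b_k]$. Split $I_k$ into $N$ equal parts and put $p=u\pm\varepsilon$ on them, with independent fair signs. Fix $p$ outside $I_k$. At least $N-n$ parts contain no observation, and at each point of such a part any classifier disagrees with the optimal one with probability $1/2$. Letting $N\to\infty$ gives $\Gamma_n(u)\ge\varepsilon\mu(I_k)/2$ for all $n$. ∎

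## Appendix B
## Proof of Theorem 2

We write $\|\cdot\|$ for the norm of $L^1(E,\mu)$. All priors are finitely supported. For a prior $\pi$ on $P$, let $\alpha_n(\pi)$ be the least $\pi$-average of $\mathsf E\|\hat p_n-p\|$ over all estimates. It is nonincreasing in $n$. The first two lemmas are standard.

*Lemma 1: $\Delta_n=\sup_\pi\alpha_n(\pi)$.*

*Proof:* The inequality $\ge$ is clear. Let $\nu$ be the law of the sample when $p\equiv1/2$. Every other law of the sample has a bounded density with respect to $\nu$. The $[0;1]$-valued estimates form a convex, weakly compact subset of $L^2(\nu\times\mu)$. On this set each risk $r_p(\hat p)=\mathsf E_{\mu,p}\|\hat p-p\|$ is convex and norm continuous.

Take $a>\sup_\pi\alpha_n(\pi)$ and a finite $P_0\subset P$. The vectors that dominate $(r_p(\hat p))_{p\in P_0}$ for some $\hat p$ form a convex set. This set meets $(-\infty;a)^{P_0}$, since otherwise a separating hyperplane would give a prior with $\alpha_n(\pi)\ge a$. Thus the weakly closed sets $\{r_p\le a\}$, $p\in P$, have the finite intersection property. They have a common point, so $\Delta_n\le a$. □

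*Lemma 2: If $P$ is convex, then $\Delta_{ln}\ge\Delta_n/(4l)$ for every integer $l\ge1$.*

*Proof:* Fix $p_0\in P$, put $\theta=1/(2l)$ and draw $p$ from a prior $\pi$. A sample of size $ln$ from $(1-\theta)p_0+\theta p\in P$ can be produced by drawing each observation from $p$ with probability $\theta$, and from $p_0$ otherwise. Reveal these choices to the statistician. By the Markov inequality, with probability at least $1/2$ no more than $n$ observations come from $p$. Hence $\Delta_{ln}\ge\theta\alpha_n(\pi)/2$, and Lemma 1 completes the proof. □

Put $\Lambda=10^8$ and $T=\Lambda n$. Fix a prior $\pi$ with $\alpha_{2T}(\pi)\ge\Delta_{2T}/2$, and write $\alpha=\alpha_T(\pi)$. By Lemma 2,

$$\alpha\le\Delta_T\le16\,\alpha_{2T}(\pi),\qquad\Delta_n\le8\Lambda\Delta_{2T}\le16\Lambda\alpha. \tag{7}$$

Draw $p$ from $\pi$, and then an infinite sample from $(\mu,p)$. Let $D_i$ denote its first $i$ terms. For $x\in E$ and $s\in[0;1]$ define

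$$q_i(x,s)=\mathsf P(p(x)>s\mid D_i),\qquad w_i=\min(q_i,1-q_i).$$

Let $c_i(x)=\min\{s\mid q_i(x,s)\le1/2\}$, which is a posterior median of $p(x)$. Then $w_i=q_i$ for $s\ge c_i(x)$, and $w_i=1-q_i$ for $s<c_i(x)$. Consequently,

$$a_i(x):=\int_0^1w_i(x,s)\,\mathrm ds=\mathsf E\big(|p(x)-c_i(x)|\bigm|D_i\big).$$

For a random function $Z(x,s)$ write $\langle Z\rangle=\mathsf E\iint Z\,\mathrm ds\,\mathrm d\mu$. Since the posterior median is a Bayes estimate, $\langle w_i\rangle=\alpha_i(\pi)$.

Let $t$ be uniform on $\{T,\dots,2T-1\}$ and independent of everything above. From now on expectations include averaging over $t$, and conditioning on $D_t$ includes conditioning on $t$. By (7),

$$\alpha/16\le\langle w_t\rangle\le\alpha. \tag{8}$$

The next lemma says that a few more observations hardly change those posterior probabilities that are not extremely small.

*Lemma 3: Let $N\ge0$ be an integer random variable independent of $p$, $t$ and the sample. For $0<\delta\le1/2$,*

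$$\big\langle|q_{t+N}-q_t|\mathbf 1_{\{w_t\ge\delta\}}\big\rangle\le\alpha\sqrt{\frac{6\,\mathsf EN}T\ln\frac2\delta}.$$

*Proof:* Define $\phi$ on $[0;1]$ by $\phi(0)=\phi(1)=0$ and

$$\phi''(q)=-1/\max\big(\delta,\min(q,1-q)\big).$$

This function is concave and symmetric about $1/2$, and $\phi'(0)=1+\ln\frac1{2\delta}\le\ln\frac2\delta$. Hence $0\le\phi(q)\le\min(q,1-q)\ln\frac2\delta$.

The sequence $(q_i)$ is a martingale, so the nonnegative numbers $\Phi_i=\langle\phi(q_i)\rangle$ are nonincreasing. Also $\Phi_T\le\alpha\ln\frac2\delta$. For each fixed value of $N$,

$$\sum_{i=T}^{2T-1}(\Phi_i-\Phi_{i+N})=\sum_{l=0}^{N-1}(\Phi_{T+l}-\Phi_{2T+l})\le N\Phi_T.$$

Put $y=q_{t+N}-q_t$ and $B=\phi(q_t)+\phi'(q_t)y-\phi(q_{t+N})\ge0$. Since $\mathsf E(y\mid D_t)=0$, it follows that

$$\langle B\rangle\le\frac{\alpha\,\mathsf EN}T\ln\frac2\delta.$$

If $w_t\ge\delta$, then $-\phi''\ge1/(w_t+|y|)$ between $q_t$ and $q_{t+N}$, and so $y^2\le2B(w_t+|y|)$. Moreover, $\mathsf E(|y|\mid D_t)\le2w_t$, because $y$ is conditionally centered and lies in $[-q_t;1-q_t]$. The Cauchy–Schwarz inequality now gives

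$$\big\langle|y|\mathbf 1_{\{w_t\ge\delta\}}\big\rangle^2\le2\langle B\rangle\langle w_t+|y|\rangle\le6\alpha\langle B\rangle.\qquad\square$$

*Proof of Theorem 2:* Put $\gamma=\Gamma_n(u)/\kappa$.

*Step 1: Contrasts.* Fix $k\ge1$. Given $D_t$, draw $p_1,\dots,p_{2k}$ independently from the posterior, and put

$$G=\sum_{i\le k}p_i-\sum_{i>k}p_i,\qquad p^*=u+\frac\kappa kG.$$

The class $P$ is convex and $\kappa$-balanced at $u$, so $p^*\in P$.

Produce $n$ new observations, choosing the source of each independently as follows.

- Each source $i\le2k$ has probability $\kappa/k$. It gives an observation from $(\mu,p_i)$, with the label flipped if $i>k$.
- Two further sources have probabilities $u-\kappa$ and $1-u-\kappa$. They give a point from $\mu$ with the labels 1 and 0, respectively.

Given $p_1,\dots,p_{2k}$, this is an i.i.d. sample from $(\mu,p^*)$. Apply an arbitrary empirical classifier to it. Let $\mathcal G$ be the $\sigma$-algebra generated by $D_t$, the sources, the new sample and the randomization of the classifier. The classifier is $\mathcal G$-measurable, so (1) yields

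$$\gamma\ge\frac1k\,\mathsf E\int\rho\,\mathrm d\mu,\qquad\rho=\min\big(\mathsf E(G_+\mid\mathcal G),\mathsf E(G_-\mid\mathcal G)\big). \tag{9}$$

Let $N_i$ be the number of observations from source $i$, so that $\mathsf EN_i\le n/(2k)$. Put $q^{(i)}(x,s)=\mathsf P(p_i(x)>s\mid\mathcal G)$.

Given $D_t$ and the sources, the pairs formed by $p_i$ and the observations from source $i$ are independent. Therefore the $p_i$ are independent given $\mathcal G$. Moreover, $(q_t,q^{(i)})$ has the law of $(q_t,q_{t+N})$, where $N$ is an independent variable distributed as $N_i$. Define

$$\xi=\frac1k\sum_{i=1}^{2k}|q^{(i)}-q_t|,\qquad\varepsilon(k,\delta)=\sqrt{\frac{3\ln(2/\delta)}{k\Lambda}}.$$

By Lemma 3,

$$\langle\xi\mathbf 1_{\{w_t\ge\delta\}}\rangle\le2\alpha\,\varepsilon(k,\delta). \tag{10}$$

*Step 2: Probable deviations.* Take $k=1$. Since $G_+=\int_0^1\mathbf 1_{\{p_1>s\ge p_2\}}\,\mathrm ds$, we have

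$$\mathsf E(G_+\mid\mathcal G)=\int_0^1q^{(1)}(1-q^{(2)})\,\mathrm ds.$$

The integrand is nonnegative and is at least $q_t(1-q_t)-\xi\ge w_t/2-\xi$. The same bounds hold for $G_-$. Restricting the integrals to $\{w_t\ge\delta\}$ and using (9) and (10), we obtain

$$\langle w_t\mathbf 1_{\{w_t\ge\delta\}}\rangle\le2\gamma+4\alpha\,\varepsilon(1,\delta). \tag{11}$$

*Step 3: Rare deviations.* We claim that for all $k\ge1$ and $0<\delta'<\delta\le1/2$,

$$\langle w_t\mathbf 1_{\{\delta'\le w_t<\delta\}}\rangle\le4\gamma+4\alpha\,\varepsilon(k,\delta')+16k\delta\alpha. \tag{12}$$

Fix $x$ and omit it from the notation. Put $b=8ka_t$ and

$$S=\{s\in[0;1]\mid s\ge c_t+b,\ \delta'\le w_t(s)<\delta\},$$

$$V_i=\int_S\mathbf 1_{\{p_i>s\}}\,\mathrm ds,\qquad A_i=\Big\{\sum_{l\ne i}|p_l-c_t|>b\Big\}.$$

Then $V_i\le(p_i-c_t-b)_+$ and $\mathsf E(V_i\mid D_t)=\int_Sw_t\,\mathrm ds$. Given $D_t$, the event $A_i$ is independent of $V_i$. Its conditional probability is at most $1/4$ by the Markov inequality, and is zero if $a_t=0$.

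We have

$$G_+\ge\sum_{i\le k}V_i\mathbf 1_{A_i^c},\qquad G_-\ge\sum_{i>k}V_i\mathbf 1_{A_i^c}.$$

Indeed, $V_i>0$ implies that $A_l$ occurs for all $l\ne i$, so at most one term is nonzero. If it is a term with $i\le k$, then $G\ge p_i-c_t-b\ge V_i$. If it is a term with $i>k$, the same bound holds for $-G$.

Since $\mathsf E(V_i\mid\mathcal G)=\int_Sq^{(i)}\,\mathrm ds$ and $q_t=w_t$ on $S$, it follows that

$$\rho\ge k\int_S(w_t-\xi)\,\mathrm ds-\sum_{i=1}^{2k}\mathsf E(V_i\mathbf 1_{A_i}\mid\mathcal G).$$

The expectation of the last sum is at most $\frac k2\,\mathsf E\int_Sw_t\,\mathrm ds$. Integrating over $x$ and using (9), we get

$$\langle w_t\mathbf 1_S\rangle\le2\gamma+2\langle\xi\mathbf 1_S\rangle.$$

The same inequality holds for $S'=\{s\in[0;1]\mid s<c_t-b,\ \delta'\le w_t(s)<\delta\}$. To see this, take $V_i=\int_{S'}\mathbf 1_{\{p_i\le s\}}\,\mathrm ds$ and exchange the roles of $G_+$ and $G_-$.

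The remaining $s$ with $\delta'\le w_t(s)<\delta$ lie in an interval of length $2b$. They contribute at most $16k\delta a_t$ to the integral of $w_t$. Adding the three contributions and using (8) and (10) proves (12).

*Step 4: Very rare deviations.* Let $\bar p_t$ and $v_t$ be the posterior mean and variance of $p(x)$. The Chebyshev inequality gives $w_t(s)\le v_t/(s-\bar p_t)^2$. Also,

$$\int_{\mathbb R}\min(\delta,v_t/z^2)\,\mathrm dz=4\sqrt{\delta v_t}.$$

Since $t\ge n$ and a Bayes risk does not exceed the minimax risk, $\mathsf E\int v_t\,\mathrm d\mu\le(\Delta_n^{(2)})^2$. Hence

$$\langle w_t\mathbf 1_{\{w_t<\delta\}}\rangle\le4\sqrt\delta\,\Delta_n^{(2)}. \tag{13}$$

*Step 5: Summation.* Put $H=\log^*(\Delta_n^{(2)}/\Delta_n)$ and $\delta_j=\tau_j^{-4}$. Note that $\tau_3=16$, $\tau_4=2^{16}$, and $\ln(2/\delta_{j+1})\le3\tau_j$ for $j\ge2$.

With $\delta=\delta_4$, the right-hand side of (11) is at most $2\gamma+\alpha/200$.

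For $j=4,\dots,H+3$, apply (12) with $k=\tau_j^3$, $\delta=\delta_j$ and $\delta'=\delta_{j+1}$. Its right-hand side is at most $4\gamma+28\alpha/\tau_j$. These bounds add up to at most $4H\gamma+\alpha/1000$.

Finally, $\tau_{H+4}^2\ge\tau_5\Delta_n^{(2)}/\Delta_n$. With $\delta=\delta_{H+4}$, the right-hand side of (13) is therefore at most $4\Delta_n/\tau_5$. By (7), this is less than $\alpha/100$.

Together with (8), these estimates give $\alpha/16\le6H\gamma+\alpha/32$. By (7),

$$\Delta_n\le16\Lambda\alpha\le3072\,\Lambda H\gamma.$$

If $\Delta_n\ge1/n$, then $\Delta_n^{(2)}/\Delta_n\le n$, and (4) is proved.

*Step 6: The case $\Delta_n<1/n$.* The diameter of $P$ in $L^1(E,\mu)$ is at least $\Delta_n$. By convexity, there are $p,p'\in P$ with $\|p-p'\|=\Delta_n/2$. Put $p_\pm=u\pm\kappa(p-p')\in P$.

The total variation distance between the two laws of the sample is at most $n\|p_+-p_-\|=n\kappa\Delta_n\le1/2$. By (1), the excess risks of any fixed $h$ under $p_+$ and $p_-$ add up to $\kappa\Delta_n/2$. Hence $\Gamma_n(u)\ge\kappa\Delta_n/8$, which implies (4). ∎

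## Appendix C
## Proof of Corollary 2

*Proof:* The first assertion follows from (2) and (4). For the second, put $\varepsilon_n=n^{-1/(2+r)}$. It suffices to show that $\Delta_n^{(2)}\le C\varepsilon_n$ and $\Delta_n\ge c\varepsilon_n$ for large $n$. Both arguments are standard [7], [12]. In this appendix the constants may depend on $\mu$, $P$ and $u$.

Least squares over an $\varepsilon_n$-net in $L^2(E,\mu)$ has mean squared error at most $C(\varepsilon_n^2+(1+H_2(\varepsilon_n))/n)$ [13, Th. 7.1]. This gives the upper bound.

For the lower bound, note that the constant $u$ belongs to $P$, so $P'=(P+u)/2\subset P$. The members of $P'$ are uniformly bounded away from 0 and 1. On $P'$, the Kullback–Leibler divergence is therefore at most a constant times the squared $L^2$ distance.

By the covering bound of Yang and Barron [12], under any prior on $P'$ the mutual information between $p$ and the sample is at most $H_2(\varepsilon_n)+Cn\varepsilon_n^2\le C'\varepsilon_n^{-r}$. For a small enough $c$, the class $P'$ contains a $c\varepsilon_n$-separated set in $L^1(E,\mu)$ whose log-cardinality is at least $2(C'\varepsilon_n^{-r}+1)$. The Fano inequality gives $\Delta_n\ge c\varepsilon_n/4$. ∎

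For the ellipsoid (5), the bound $H_2(\varepsilon)\le C\varepsilon^{-1/\beta}$ is classical, and $H_1\le H_2$. To bound $H_1$ from below, let $|\varphi_j|\le B$ and let $\zeta$ be a standard normal vector in $\mathbb R^N$. The function $\psi(\zeta)=\|\sum_{j\le N}\zeta_j\varphi_j\|$ is 1-Lipschitz, and

$$\mathsf E\psi(\zeta)=\sqrt{\frac2\pi}\int\Big(\sum_{j\le N}\varphi_j^2\Big)^{1/2}\mathrm d\mu\ge\frac1B\sqrt{\frac{2N}\pi}.$$

By Gaussian concentration and a union bound, for large $N$ there are at least $e^{cN}$ vectors of Euclidean length at most $2\sqrt N$ whose pairwise differences satisfy $\psi\ge c\sqrt N$. Multiplying them by $RN^{-\beta-1/2}/2$ gives a $c'N^{-\beta}$-separated subset of $P$. Hence $H_1(\varepsilon)\ge c''\varepsilon^{-1/\beta}$ for small $\varepsilon$.

## Appendix D
## Proof of Theorem 3

It is convenient to write $f=2p-1$, $\sigma=2Y-1$ and $g=2h-1$. Then $\mathsf E(\sigma\mid X)=f(X)$, and the excess risk at cost $1/2$ equals

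$$\frac14\int(|f|-gf)\,\mathrm d\mu.$$

By the excess risk *on* a set we mean this integral restricted to that set.

For an integer $J\ge2$, define $L_1=J$ and

$$r_j=J^24^{L_j},\qquad N_j=J(32Jr_j)^{r_j2^{L_j}},\qquad L_{j+1}=N_jL_j.$$

Put $m=L_J$ and $M(J)=J^216^m$. Since $J\le L_j$, we have $\log_2\log_2L_{j+1}\le CL_j$ with an absolute constant $C$. Each step therefore increases $\log^*L_j$ by a bounded amount, and

$$\log^*M(J)\le C'J. \tag{14}$$

*Lemma 4: Let $I\subset[0;1]$ be an interval of length $\ell$, let $n\ell\ge M(J)$, and put $\eta=2^{-m}/(8\sqrt{n\ell})$. There is a convex set $F=-F$ of functions $I\to[-1;1]$, all constant on the members of one finite partition of $I$ into intervals, with the following properties.*

*1) $\int_I|f|\,\mathrm d\mu\le\eta\ell$ for all $f\in F$.*

*2) Under a certain prior on $F$, every estimate satisfies $\mathsf E\int_I|\hat p_n-p|\,\mathrm d\mu\ge\eta\ell/8$.*

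*3) A certain empirical classifier has mean excess risk on $I$ at most $\eta\ell/J$ for all $f\in F$.*

*Statements 2 and 3 hold, with the same prior and classifier, for any fixed values of $f$ outside $I$.*

*Proof:* For $j=1,\dots,J$, split $\{1,\dots,m\}$ into consecutive *blocks of level $j$*, each of length $L_j$. A block of level $j+1$ consists of $N_j$ blocks of level $j$, which we call its children.

A *word* of level $j$ is a pair $(Q,y)$, where $Q$ is a block of level $j$ and $y\in\{0,1\}^Q$. There are $(m/L_j)2^{L_j}\le2^m$ such words.

Assign to each word two subintervals of $I$, called its *probe* and its *main interval*, so that all these intervals are disjoint. Every probe has length $1/(8Jn)$. The main intervals of each level have equal lengths and total length $\ell/(2J)$. This is possible because $n\ell\ge M(J)$ bounds the total length of the probes by

$$\frac{2^m}{8n}\le\frac{\eta\ell}J\le\frac\ell2. \tag{15}$$

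Let $\lambda$ be a signed measure on $\{0,1\}^m$ with $\sum_\omega|\lambda(\omega)|\le1$, and write $\lambda(Q,y)=\lambda\{\omega\mid\omega_Q=y\}$. For each word $(Q,y)$ of level $j$, put

$$f_\lambda=\begin{cases}\lambda(Q,y)&\text{on its probe},\\ \eta2^{L_j}\lambda(Q,y)&\text{on its main interval}.\end{cases}$$

Put $f_\lambda=0$ on the rest of $I$. The set $F$ of all $f_\lambda$ is convex and satisfies $F=-F$.

1) Let $|\lambda_Q|=\sum_y|\lambda(Q,y)|$, and let $b_j\in[0;1]$ be the average of $|\lambda_Q|$ over the blocks of level $j$. The integral of $|f_\lambda|$ over the main intervals of level $j$ is $\eta\ell b_j/(2J)$. Together with (15), this proves statement 1.

2) Let $\lambda$ be the unit mass at a uniformly distributed $\omega$. We first show that changing one bit of $\omega$ changes the law of the sample by at most $1/2$ in total variation.

The change affects $2J$ probes, of total length $1/(4n)$. These contribute at most $1/4$. On the main intervals we have $0\le f_\lambda\le1/(8\sqrt{n\ell})$. Changing $f$ to $f'$ there gives, for one observation, a Kullback–Leibler divergence of at most

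$$\int\frac{(f-f')^2}{1-f'^2}\,\mathrm d\mu\le\frac1{64n},$$

where the integral is over the main intervals. By the Pinsker inequality, this contributes less than $1/4$.

Now let $x$ lie in the main interval of a word $(Q,y)$ of level $j$. Pair each $\omega$ satisfying $\omega_Q=y$ with the point $\omega'$ obtained by changing its first bit in $Q$. This gives $2^{m-L_j}$ disjoint pairs.

The values of $p(x)$ under $\omega$ and $\omega'$ differ by $\eta2^{L_j}/2$. Hence the two mean errors at $x$ add up to at least $\eta2^{L_j}/4$. The average over all $\omega$ of the mean error at $x$ is thus at least $\eta/4$. The main intervals have total length $\ell/2$, which proves statement 2.

3) Suppose first that the sample size is Poisson with mean $n/2$. The numbers of observations in the probes are then independent Poisson variables with mean $\theta=1/(16J)$.

Call a block of level $j$ *revealed* if each of the probes of its $2^{L_j}$ words contains at least $r_j$ observations. The blocks of level $j$ are revealed independently, with a common probability of at least

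$$\big(e^{-\theta}\theta^{r_j}/r_j!\big)^{2^{L_j}}\ge(32Jr_j)^{-r_j2^{L_j}}=J/N_j.$$

A block of level $j+1$ therefore has a revealed child with probability at least $1-e^{-J}\ge1-1/J$.

For each block $Q$ of level $j+1$ that has a revealed child, choose one such child $Q'$ uniformly at random. On the main interval of $(Q,y)$, let $g$ be the sign of the average of the first $r_j$ labels $\sigma$ in the probe of $(Q',y_{Q'})$. Break ties in favor of $+1$. Everywhere else let $g$ be an independent fair sign.

If $\bar\sigma$ is an average of $r_j$ independent signs with mean $v$, then

$$|v|-v\,\mathsf E\operatorname{sign}\bar\sigma\le2\,\mathsf E|\bar\sigma-v|\le\frac2{\sqrt{r_j}}=\frac2{J2^{L_j}}.$$

The value $g(Q,y)$ depends on $y$ only through $y_{Q'}$. Conditionally on the positions of the observations and on $Q'$, we thus have

$$\mathsf E\sum_yg(Q,y)\lambda(Q,y)\ge|\lambda_{Q'}|-\frac2J.$$

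Given that it exists, $Q'$ is uniform among the children of $Q$, by symmetry. If it does not exist, the sum on the left has mean zero. Hence the unconditional mean of this sum, averaged over the blocks of level $j+1$, is at least $b_j-3/J$.

It follows that the mean of $\int(|f_\lambda|-gf_\lambda)\,\mathrm d\mu$ over all main intervals is at most

$$\frac{\eta\ell}{2J}\Big(b_1+\sum_{j=1}^{J-1}\Big(b_{j+1}-b_j+\frac3J\Big)\Big)\le\frac{\eta\ell}{2J}(b_J+3)\le\frac{2\eta\ell}J.$$

By (15), the probes add at most $\eta\ell/J$.

For a sample of size $n$, draw an independent Poisson number with mean $n/2$ and use that many observations. If the number exceeds $n$, classify arbitrarily. By the Chebyshev inequality this happens with probability at most $2/n$. By statement 1, it adds at most $4\eta\ell/n\le\eta\ell/J$.

The total is at most $4\eta\ell/J$, and the excess risk is one quarter of it. □

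*Proof of Theorem 3:* 1. For $n\ge M(2)$, let $J$ be the largest integer with $M(J)\le n$. Lemma 4 with $I=[0;1]$ gives a symmetric convex class with $\Delta_n\ge\eta/8$ and $\Gamma_n(1/2)\le\eta/J$. Since $n<M(J+1)$, inequality (14) gives $\log^*n\le C'(J+1)$, and (6) follows.

2. We choose integers $J_1<J_2<\cdots$ recursively. Write $M_k=M(J_k)$ and $n_k=2^kM_k^3$. Split $E_k=(2^{-k};2^{-k+1}]$ into $M_k^2$ equal intervals. Their length $\ell$ satisfies $n_k\ell=M_k$, so Lemma 4 applies to each of them with $J=J_k$ and $n=n_k$. Let $m_k$ and $\eta_k$ be the corresponding values of $m$ and $\eta$. Then

$$\frac{\eta_k}{J_k}=\frac1{8J_k^2\,8^{m_k}}\ge\frac1{M_k}.$$

Let $d_k$ be the total number of intervals of constancy in $E_1,\dots,E_{k-1}$, with $d_1=1$. Choose $J_k$ so large that $M_k\ge4^kd_k$ and, for $k\ge2$, $\eta_k\le\eta_{k-1}/J_{k-1}$.

Let $P$ consist of all functions $(1+f)/2$ such that $f(0)=0$ and the restriction of $f$ to each of the above intervals lies in the corresponding set $F$. This class is symmetric and convex. It is totally bounded, because its restriction to each $(2^{-k};1]$ is bounded and finite-dimensional.

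Take $n=n_k$. Put independent priors from Lemma 4 on the intervals of $E_k$, and let $f=0$ elsewhere. Applying statement 2 to each interval, conditionally on the others, gives

$$\Delta_n\ge2^{-k}\eta_k/8.$$

We classify separately on three parts of $[0;1]$.

- On $E_k$, the classifiers of Lemma 4 have total mean excess risk at most $2^{-k}\eta_k/J_k$.
- On $\bigcup_{l>k}E_l$, any classifier has excess risk at most $2^{-k}\eta_{k+1}\le2^{-k}\eta_k/J_k$, by statement 1.
- On $\bigcup_{l<k}E_l$, use a majority vote in each interval of constancy $A$. Its mean excess risk on $A$ is at most $\frac12\mathsf E\big|\frac1n\sum_i\sigma_i\mathbf 1_A(X_i)-\int_Af\,\mathrm d\mu\big|\le\sqrt{\mu(A)/n}$. The sum over $A$ is at most $\sqrt{d_k/n}\le2^{-k}/M_k\le2^{-k}\eta_k/J_k$.

Hence $\Delta_n\ge J_k\Gamma_n(1/2)/24$. Since $n_k\le M_k^4$, inequality (14) gives $\log^*n_k\le C''J_k$, which proves (6) for every $n=n_k$.

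Finally, these classifiers use each $X_i$ only through the interval of constancy that contains it. The relative position of $X_1$ in its interval is uniform and independent of all this information and of the labels. It can therefore replace the external randomization. ∎
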